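# A Sharp Threshold for Fixed-Horizon Swarm-Based Inertial Methods on Randomly Coupled Multiwell Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how far a swarm can descend, in a number of iterations independent of the dimension $d$, on a class of nonconvex objectives. The class contains the Rastrigin function with a randomly shifted and rotated anisotropic bowl. Each objective $F$ is a positive definite, orthogonally invariant quadratic form plus a smooth, bounded, sign-symmetric separable term with Gaussian parameters. The limiting spectrum may be any law with compact support in $(0,\infty)$. As $d\to\infty$, the best attainable value of $F/d$ is the value $\mathcal T$ of an explicit stochastic control problem.

To attain $\mathcal T$, we construct a finite sequence of potential energies from the decomposition of $F$. Onsager inertial dynamics on these potentials brings every agent below $\mathcal T+\varepsilon$ with high probability, for every mass-transfer rule that keeps the masses in a fixed positive interval. An explicit energy-stable scheme does the same. Conversely, no swarm of $e^{o(d)}$ agents gets below $\mathcal T-\varepsilon$ in boundedly many first-order steps, when each step has bounded coefficients and combines boundedly many agents. The threshold equals the limiting global minimum for isotropic bowls, and it can be strictly larger for anisotropic ones.

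## 1 Introduction

Global minimization is hardest when the dimension is large and the local minima are numerous. Swarm methods address it with many communicating agents. In the swarm-based inertial methods (SBIMs) of Wu, Luan and Wang [1], an agent with position $x_i$ and variable mass $m_i$ obeys the Onsager balance law

$$m_i\ddot x_i+\big(\tfrac12\dot m_i+m_iR_i\big)\dot x_i+a_i\nabla F(x_i)=0. \tag{1}$$

Their convergence rates concern convex objectives, and their evidence for Rastrigin-type landscapes is numerical. They ask for nonconvex guarantees and for an understanding of how communication and inertia interact in high dimension.

We study these questions for

$$F(x)=\tfrac12x^{T}Ax+\sum_{j=1}^d f(x_j,b_j),\qquad x\in\mathbb R^d, \tag{2}$$

under the following standing assumption.

**Assumption (A).**

1. $A=O\Lambda O^T$, where $O$ is Haar orthogonal and $\Lambda$ is deterministic and diagonal. The entries of $\Lambda$ lie in a fixed interval $[a_0,a_1]\subset(0,\infty)$, and their empirical law converges to $\mu$.
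2. $b$ is a standard Gaussian vector independent of $A$.
3. $f:\mathbb R^2\to\mathbb R$ is smooth and bounded, has bounded derivatives of all orders, and satisfies $f(-y,-w)=f(y,w)$.

For example, $f(y,w)=10-10\cos 2\pi(y+w)$ gives Rastrigin ripples displaced at random from the center of the bowl. The matrix $A$ couples all the coordinates.

Let $a_-=\min\operatorname{supp}\mu$. For $z<a_-$ and $\theta,s\ge0$, put

$$H(z)=\Big(\int\frac{\mu(da)}{a-z}\Big)^{-1},\qquad 
\Gamma(\theta,s)=\frac12\sup_{z<a_-}\Big\{\big(z+H(z)\big)s-H(z)\theta^2\Big\}. \tag{3}$$

A *control* is a pair of square-integrable, progressively measurable real processes $U\ge0$ and $V$ on $[0,1]$. It may be defined on any filtered space carrying a planar Brownian motion $(B,W)$. With $X_t=\int_0^t(U\,dB+V\,dW)$, define

$$\mathcal T=\inf_{U,V}\Big\{\mathbb E f(X_1,W_1)+\int_0^1\Gamma\big(\mathbb EU_t,\ \mathbb E[U_t^2+V_t^2]\big)\,dt\Big\}. \tag{4}$$

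We call the expression in braces the cost of the control.

Our main result is that $\mathcal T$ is the exact limit of swarm optimization on (2) over a fixed horizon.

- **Attainability (Theorem 3.4).** The dynamics (1), run on a suitable finite sequence of potentials, reaches $F/d\le\mathcal T+\varepsilon$ in time independent of $d$. This holds simultaneously for all mass histories in a fixed positive interval.
- **Optimality (Theorem 4.1).** A bounded number of first-order steps cannot reach $F/d<\mathcal T-\varepsilon$, even with $e^{\delta d}$ agents for a small $\delta>0$. Each step may combine boundedly many agents, with bounded coefficients chosen by any rule.

Thus, once the potentials are well designed, one agent does as well as any such swarm, and mass transfer does not affect the leading order. The method is not a black-box method: it uses $f$, $\mu$, $b$ and products with $A$. The lower bound allows the same access. Our constants depend on $\varepsilon$ in a way that we do not quantify.

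The work draws on three bodies of literature.

### 1.1 Swarm-based optimization

Lu, Tadmor and Zenginoglu [2] introduced communication by mass transfer and proved convergence to a band of local minima. Gu and Wang [3] added inertia and a positive floor on the effective masses. Wu, Luan and Wang [1] developed the general form (1) and curvature-dependent friction. Global guarantees for related stochastic swarms have been obtained through mean-field limits [4, 5], in which the number of agents grows at fixed dimension. These results do not identify the value that a swarm of subexponential size can reach as $d\to\infty$.

### 1.2 Dissipative inertial dynamics and continuation

Our dynamics includes the heavy ball [6] and the Hessian-driven damping of Alvarez, Attouch, Bolte and Redont [7]. The idea of smoothing an objective by diffusion and then removing the smoothing is classical [8]. Here only the separable part of $F$ is smoothed, using the diffusion that nearly solves (4). The analysis compares the work done in changing the potential with the energy that friction then removes.

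### 1.3 Thresholds for random landscapes

For Gaussian spin glasses, Subag [9], Montanari [10], and El Alaoui, Montanari and Sellke [11] found algorithms with explicit limiting values. The description of such a value by stochastic control comes from [10, 11], and it extends to Gaussian data matrices [14]. Huang and Sellke [12] proved matching bounds for Lipschitz algorithms in even spin glass models. For the Sherrington–Kirkpatrick model, Chen [15] verified the condition under which this value is the ground state energy.

The closest work in technique is that of Jekel, Sandhu and Shi [13]. They use free subordination to control a Gaussian matrix uniformly over diagonal perturbations, and we borrow this idea. Our lower bound reveals the random inputs of an algorithm gradually. This is related to stochastic localization [18] and to the branching argument in [12, §3.7].

These threshold results rely on independent Gaussian disorder. Orthogonally invariant couplings go back to [16], and their free energy is known at high temperature [17]. To our knowledge, no optimization threshold has been established for a general spectrum. Formula (4) supplies one, together with general wells and random shifts.

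### 1.4 Outline of the paper

Section 2 presents the dynamics and an energy-stable scheme. Section 3 constructs the potentials and proves attainability. Section 4 proves optimality. Section 5 compares $\mathcal T$ with the global minimum, and Section 6 concludes. Three lemmas are proved in the appendices.

## 2 Swarm-based inertial algorithms

Products and scalar functions of vectors act coordinatewise. We write

$$\overline x=\frac1d\sum_jx_j,\qquad \langle x,y\rangle=\overline{xy},\qquad \|x\|^2=\overline{x^2},\qquad \|x\|_4^4=\overline{x^4},\qquad \tau=\frac1d\operatorname{tr}.$$

In a matrix expression, a vector stands for the corresponding diagonal matrix. Gradients are Euclidean. The positive and negative parts of a symmetric matrix $M$ are $M^\pm\succeq0$. Constants $C$ never depend on $d$, and "with high probability" refers to $d\to\infty$.

### 2.1 Relaxation dynamics with variable masses

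Fix $R>0$, $\gamma\ge0$ and $0<m_-\le m_+$. We drop the agent index. Given a potential $G$ and a measurable mass history $m(t)\in[m_-,m_+]$, set $c=m^{-1/2}$ and consider

$$\dot x=cp-\gamma\nabla G(x),\qquad \dot p=-Rp-c\nabla G(x). \tag{5}$$

If $m$ is differentiable, eliminating $p$ gives (1) for the potential $G$, with

$$R_i=RI+\gamma\nabla^2G,\qquad a_i=1+\gamma(mR+\dot m/2).$$

For every mass history, direct differentiation gives the energy law

$$\frac{d}{dt}\Big(\frac12\|p\|^2+\frac{G(x)}d\Big)=-R\|p\|^2-\gamma\|\nabla G(x)\|^2. \tag{6}$$

We need to know how much energy is dissipated after a sudden change of force. In a direction of curvature $\lambda$, the momentum $p$ and the gradient $g$ solve

$$\dot p=-Rp-cg,\qquad \dot g=\lambda(cp-\gamma g). \tag{7}$$

Let $\kappa_\ell(\lambda)=\int_0^\ell(Rp^2+\gamma g^2)\,dt$ for the solution starting at $(p,g)=(0,1)$.

**Lemma 2.1.** *The following hold uniformly over mass histories.*

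*(a) Solutions of (7) decay exponentially, uniformly for $\lambda$ in a compact subset of $(0,\infty)$.*

*(b) For all $L,\eta>0$ there is an integer $\ell$ such that $\kappa_\ell(\lambda)\ge\frac1{2(\lambda^++\eta)}$ for all $|\lambda|\le L$.*

The proof is in Appendix A.

### 2.2 An energy-stable scheme

Let $g^j=\nabla G(x^j)$ and $c_j=(m^j)^{-1/2}$. We discretize (5) by

$$p^{j+1}=\frac{p^j-hc_jg^j}{1+hR},\qquad x^{j+1}=x^j+h\big(c_jp^{j+1}-\gamma g^j\big). \tag{8}$$

**Proposition 2.2.** *Suppose $\|\nabla^2G\|_{\rm op}\le L$, $hL\le Rm_-$ and $hL\gamma\le1$. Then $\frac12\|p^j\|^2+G(x^j)/d$ is nonincreasing.*

*Proof.* The kinetic energy changes by at most

$$\langle p^{j+1},p^{j+1}-p^j\rangle=-hR\|p^{j+1}\|^2-hc_j\langle p^{j+1},g^j\rangle .$$

By Taylor's formula, $G/d$ changes by at most

$$hc_j\langle p^{j+1},g^j\rangle-h\gamma\|g^j\|^2+Lh^2\big(c_j^2\|p^{j+1}\|^2+\gamma^2\|g^j\|^2\big).$$

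The sum is nonpositive. ∎

## 3 Inertial dynamics attaining the threshold

### 3.1 Matrix inequalities and concentration

Since $H(z)$ is a harmonic mean of $a-z$, we have $a_-\le z+H(z)\le a_1$. Hence $\Gamma$ is Lipschitz in $s$, uniformly in $\theta$. It is nonincreasing in $\theta$, and it is convex and lower semicontinuous as a function of $(\theta^2,s)$. These properties imply that $\Gamma$ is continuous. If $\theta^2\le s$, then $0\le\Gamma\le a_1s/2$, where the lower bound comes from $z=0$.

The next lemma explains why the same function $\Gamma$ appears in both halves of the result.

**Lemma 3.1.** *Fix $L,\sigma,\varepsilon>0$. There is $\eta>0$ such that, with high probability, $A$ has both of the following properties.*

*(a) For all vectors $u\ge0,v,D,J$ with entries in $[-L,L]$,*

$$-\tfrac12\overline{(u^2+v^2)D}-\overline{vJ}-\tfrac12\tau\Big((J^2+\sigma^2)\big((A+D)^++\eta\big)^{-1}\Big)\le\Gamma\big(\overline u,\overline{u^2+v^2}\big)+\varepsilon .$$

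*(b) Let $S,Q$ be any $d\times d$ matrices with $SS^T\preceq Q\preceq LI$, and put $U_j=(Q_{jj}-S_{jj}^2)^{1/2}$. Then*

$$\tfrac12\tau(AQ)\ge\Gamma\big(\overline U,\tau(Q)\big)-\varepsilon .$$

The proof is in Appendix B.

**Lemma 3.2.** *Fix $A$, $T\in\mathbb R$ and $\varepsilon>0$. Let $(x,b)$ be an $L$-Lipschitz function of a standard Gaussian vector, for the Euclidean norms. There is $\delta>0$, depending only on $L,T,\varepsilon,f,a_0,a_1$, such that for large $d$:*

- *if $\mathbb EF(x)/d\le T$, then $\mathbb P(F(x)/d>T+\varepsilon)\le e^{-\delta d}$;*
- *if $\mathbb EF(x)/d\ge T$, then $\mathbb P(F(x)/d<T-\varepsilon)\le e^{-\delta d}$.*

*Proof.* Let $Y=(F(x)/d+1+\sup|f|)^{1/2}$. We have $Y^2\ge1+a_0\|x\|^2/2$ and $\|\nabla F\|\le C(1+\|x\|)$, and $\partial_wf$ is bounded. So $Y$ is $CL/\sqrt d$-Lipschitz in the Gaussian vector. Gaussian concentration and the resulting bound $\operatorname{Var}Y\le C/d$ give both claims. ∎

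### 3.2 A family of potential energies

**Lemma 3.3.** *For every $\varepsilon>0$ there are smooth functions $u\ge0$ and $v$ on $[0,1]\times\mathbb R^2$, bounded together with all derivatives, with the following property. If $Z=(X,W)$ solves*

$$dX_t=u(t,Z_t)\,dB_t+v(t,Z_t)\,dW_t,\qquad Z_0=0,$$

*then the control $(u(t,Z_t),v(t,Z_t))$ has cost at most $\mathcal T+\varepsilon$.*

The proof is in Appendix C. For such $u,v$ and $0\le t\le r\le1$, define

$$\begin{aligned}
\pi_r&=\mathbb E\big[(u,\,u^2+v^2)(r,Z_r)\big]\in\mathbb R^2,\\
\phi(t,y,w)&=\mathbb E\big[f(Z_1)\mid Z_t=(y,w)\big],\\
\chi_r(t,y,w)&=\mathbb E\big[(u,\,u^2+v^2)(r,Z_r)\mid Z_t=(y,w)\big]-\pi_r .
\end{aligned}$$

By the standard theory of diffusions with smooth bounded coefficients [19], $\phi$ and $\chi_r$ are smooth in all variables, with bounded derivatives. They solve the backward equation

$$\Big(\partial_t+\tfrac12(u^2+v^2)\partial_y^2+v\,\partial_y\partial_w+\tfrac12\partial_w^2\Big)\,\cdot\,=0. \tag{9}$$

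They do not depend on $d$, $O$ or $b$, and we regard them as precomputed.

For $x,w,w'\in\mathbb R^d$, put $e_r=\overline{\chi_r(t,x,w)}\in\mathbb R^2$ and

$$\frac1dG(t,x,w,w')=\frac12\langle x,Ax\rangle+\overline{\phi(t,x,w)}+K\int_t^1|e_r|^2\,dr+\sigma\langle x,w'\rangle. \tag{10}$$

The second term is a smoothed version of the wells. The third keeps two coordinate averages near their prescribed values. The fourth is a small random tilt.

**Algorithm 3.1 (Swarm-based inertial continuation).**

1. Sample a Brownian bridge $W$ in $\mathbb R^d$ from $W_0=0$ to $W_1=b$, and an independent Brownian motion $W'$. For $t_k=k/n$, set $G_k=G(t_k,\cdot,W_{t_k},W'_{t_k})$.
2. Run (5) for every agent for time $\ell_0$, with the potential $\frac12x^TAx$.
3. For $k=1,\dots,n$, continue for time $\ell$ with the potential $G_k$.

The agents may exchange mass by any rule that keeps their masses in $[m_-,m_+]$.

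Since $b$ is Gaussian, $W$ is a standard Brownian motion independent of $A$. By construction,

$$G_0(0)/d=\mathbb Ef(Z_1),\qquad G_n(x)/d=F(x)/d+\sigma\langle x,W_1'\rangle. \tag{11}$$

### 3.3 The energy estimate

**Theorem 3.4.** *Assume (A). Fix $R>0$, $\gamma\ge0$, $0<m_-\le m_+$ and $L_0,\varepsilon>0$. There are $u,v,K,\sigma$ and integers $n,\ell,\ell_0$, independent of $d$, for which the following holds with high probability. For every initial state with $\|x\|,\|p\|\le L_0$ and every measurable mass history in $[m_-,m_+]$, the final position in Algorithm 3.1 satisfies*

$$F(x)/d\le\mathcal T+\varepsilon .$$

*The same holds when (5) is replaced by (8), with $1/h$ a sufficiently large integer independent of $d$.*

*Proof.* It suffices to obtain $\mathcal T+10\varepsilon$. Take $u,v$ from Lemma 3.3. By uniform continuity, choose $K$ so that

$$\Gamma(\pi')\le\Gamma(\pi)+\varepsilon+K|\pi'-\pi|^2 \tag{12}$$

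on a compact rectangle in $[0,\infty)^2$ containing the range of $(u,u^2+v^2)$. The other parameters are chosen in the order $\sigma,\eta,\ell,n,\ell_0,h$.

In Steps 1–3 we fix $A$ and a deterministic mass history, and start the first stage from $(x_0,p_0)=(0,0)$. Let $(x_k,p_k)$ be the state at the end of stage $k$, and let $\mathbb E_k$ denote conditioning on $W,W'$ up to time $t_k$. The vector field is globally Lipschitz, so all moments below are finite.

Put $\Delta=1/n$ and $E_k=\frac12\|p_k\|^2+G_k(x_k)/d$. By (6),

$$E_{k+1}-E_k=\frac{G_{k+1}(x_k)-G_k(x_k)}d-\mathcal D_k, \tag{13}$$

where $\mathcal D_k=\int_0^\ell(R\|p\|^2+\gamma\|\nabla G_{k+1}\|^2)\,ds$ is the dissipation during stage $k+1$.

*Step 1: the work done at a switch.* Write $t=t_k$ and evaluate all functions at $(t,x_k,W_t)$. Define the bounded vectors

$$D=\partial_y^2\phi+2K\int_t^1e_r\cdot\partial_y^2\chi_r\,dr,\qquad 
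J=\partial_y\partial_w\phi+2K\int_t^1e_r\cdot\partial_y\partial_w\chi_r\,dr .$$

For $r\ge t+\Delta$, let $\delta e_r$ be the change of $e_r$ at the switch. Taylor's formula and the independence of the coordinates of $W_{t+\Delta}-W_t$ give

$$\mathbb E_k\,\delta e_r=\Delta\,\overline{(\partial_t+\tfrac12\partial_w^2)\chi_r}+O(\Delta^{3/2}),\qquad 
\mathbb E_k|\delta e_r|^2\le C(\Delta^2+\Delta/d).$$

The same expansion applies to $\overline\phi$. Moving the lower limit of the integral in (10) contributes $-K\Delta|e_t|^2+O(\Delta^2)$. Using (9), we obtain

$$\mathbb E_k\frac{G_{k+1}(x_k)-G_k(x_k)}d
=\Delta\Big(-\tfrac12\overline{(u^2+v^2)D}-\overline{vJ}-K|e_t|^2\Big)+O\Big(\Delta^{3/2}+\frac\Delta d\Big). \tag{14}$$

Expanding the gradient in the same way gives

$$\nabla G_{k+1}(x_k)=\nabla G_k(x_k)+\sqrt\Delta\,\xi+\rho,\qquad \mathbb E_k\|\rho\|^2\le C(\Delta^2+\Delta/d), \tag{15}$$

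where

$$\sqrt\Delta\,\xi=J(W_{t+\Delta}-W_t)+\sigma(W'_{t+\Delta}-W'_t).$$

Conditionally, $\xi$ is centered Gaussian with diagonal covariance $J^2+\sigma^2$.

The right side of (14) is at most $C\Delta$. For $\sigma\le1$, we also have

$$E_n\ge\tfrac{a_0}2\|x_n\|^2-\sup|f|-\|x_n\|\,\|W_1'\| .$$

Summing (13) therefore gives

$$\sum_{k<n}\mathbb E\mathcal D_k+\mathbb E\|x_n\|^2\le C_1, \tag{16}$$

with $C_1$ independent of $\sigma,\ell,n$ and the mass history. Fix $\sigma=\min(1,\varepsilon/\sqrt{C_1})$.

The Hessian of (10) is

$$\nabla_x^2G=A+D+\frac{2K}d\sum_{i=1}^2\int_t^1(\partial_y\chi_r^i)(\partial_y\chi_r^i)^T\,dr, \tag{17}$$

where the factors in the last term are column vectors. That term has bounded trace norm. Let $L$ bound $\|\nabla_x^2G\|_{\rm op}$ and the entries of $u,v,D,J$. Take $\eta$ from Lemma 3.1, assume that $A$ has property (a), and take $\ell$ from Lemma 2.1. From now on, constants may depend on these choices, but not on $n$ or the mass history.

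*Step 2: the energy dissipated after a switch.* Let $s\in[0,\ell]$ be the time within stage $k+1$. Put

$$g=\nabla G_{k+1}(x(s)),\qquad M_s=\nabla^2G_{k+1}(x(s)),\qquad M=\nabla^2G_k(x_k).$$

The pair $\mathbf y=(p,g)$ satisfies

$$\dot p=-Rp-cg,\qquad \dot g=M(cp-\gamma g)+(M_s-M)\dot x .$$

Let $\mathcal U(s,r)$ be the propagator of (7) with $\lambda$ replaced by $M$. Its four blocks are bounded deterministic functions of $M$. Define the linear response $Y(s)=\sqrt\Delta\,\mathcal U(s,0)(0,\xi)$. By (15) and Duhamel's formula,

$$\mathbf y(s)-Y(s)=\mathcal U(s,0)\big(p_k,\nabla G_k(x_k)\big)+\mathcal U(s,0)(0,\rho)+\int_0^s\mathcal U(s,r)\big(0,(M_r-M)\dot x(r)\big)\,dr. \tag{18}$$

Let $\mathcal Q((p,g),(p',g'))=R\langle p,p'\rangle+\gamma\langle g,g'\rangle$. Since this form is nonnegative,

$$\mathcal D_k\ge\int_0^\ell\mathcal Q(Y,Y)\,ds+2\int_0^\ell\mathcal Q(\mathbf y-Y,Y)\,ds. \tag{19}$$

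The first integral has conditional mean $\Delta\,\tau((J^2+\sigma^2)\kappa_\ell(M))$.

For the second integral, we treat the three terms of (18) in turn. The first is known at time $t_k$, so its contribution has conditional mean zero. By (15), the second contributes $O(\Delta^{3/2}+\Delta d^{-1/2})$ in expectation.

For the third term, set

$$\varrho=\Delta+\|W_{t+\Delta}-W_t\|+\sup_{s\le\ell}\|x(s)-x_k\| .$$

Since $\int_0^\ell\|\dot x\|^2ds\le C\mathcal D_k$, we have $\mathbb E\varrho^2\le C(\mathbb E\mathcal D_k+\Delta)$. By (17), $M_r-M$ is the sum of two matrices. One is diagonal, with bounded entries forming a vector of norm at most $C\varrho$. The other has operator norm at most $C\min(1,\varrho)$. Hölder's inequality gives

$$\|(M_r-M)y\|\le C\varrho^{1/2}\|y\|_4\qquad\text{for all }y\in\mathbb R^d .$$

By symmetry of $M_r-M$, the pairing of the third term with $Y(s)$ has the form

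$$\sqrt\Delta\int_0^s\big\langle\dot x(r),\,(M_r-M)\,h_{s,r}(M)\xi\big\rangle\,dr ,$$

with bounded deterministic scalar functions $h_{s,r}$. The vector $h_{s,r}(M)\xi$ is conditionally centered Gaussian with bounded covariance, so $\mathbb E\|h_{s,r}(M)\xi\|_4^4\le C$. Hölder's inequality with exponents $2,4,4$ bounds the expected absolute value of the pairing by

$$C\sqrt\Delta\,(\mathbb E\mathcal D_k+\Delta)^{3/4}.$$

By (16) and concavity, these bounds sum over $k$ to at most $Cn^{-1/4}$.

Now apply Lemma 2.1(b) to the first integral in (19). Lipschitz functions of symmetric matrices are Lipschitz in the Hilbert–Schmidt norm. We may therefore discard the last term of (17), with an error $O(d^{-1/2})$. This yields

$$\sum_k\mathbb E\mathcal D_k\ge\frac\Delta2\sum_k\mathbb E\,\tau\Big((J^2+\sigma^2)\big((A+D)^++\eta\big)^{-1}\Big)-C\big(n^{-1/4}+d^{-1/2}\big). \tag{20}$$

*Step 3: the balance.* At each switch, $(\overline u,\overline{u^2+v^2})=\pi_t+e_t$. Sum (13) and insert (14) and (20). Lemma 3.1(a), followed by (12), gives

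$$\begin{aligned}
\mathbb EE_n-E_0&\le\Delta\sum_k\mathbb E\big[\Gamma(\pi_{t_k}+e_{t_k})+\varepsilon-K|e_{t_k}|^2\big]+C(n^{-1/4}+d^{-1/2})\\
&\le\Delta\sum_k\Gamma(\pi_{t_k})+2\varepsilon+C(n^{-1/4}+d^{-1/2}).
\end{aligned}$$

By (11), (16) and the choice of $\sigma$, we have $\mathbb EF(x_n)/d\le\mathbb EE_n+\varepsilon$. The Riemann sum converges to $\int_0^1\Gamma(\pi_t)\,dt$. Thus, for a fixed large $n$ and all large $d$,

$$\mathbb EF(x_n)/d\le\mathcal T+5\varepsilon .$$

By Gronwall's inequality, $x_n$ is a Lipschitz function of the Gaussian increments, with a constant independent of $d$. Lemma 3.2 gives $F(x_n)/d\le\mathcal T+6\varepsilon$ with high probability.

*Step 4: uniformity.* With high probability, $\|W_{t_k}\|,\|W'_{t_k}\|\le2$ for all $k$. All trajectories are then bounded and Lipschitz in time, uniformly in $d$.

The system (5) is affine in $c$. Integration by parts on each stage and Gronwall's inequality show that the final states for two histories $c,c'$ differ by at most

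$$C\sup_t\Big|\int_0^t(c-c')\,ds\Big| .$$

These primitives form a precompact set in the uniform norm. Apply Step 3 to a finite net of histories. Since $F/d$ is Lipschitz on bounded sets, the bound $\mathcal T+7\varepsilon$ holds for all histories at once. In particular, it holds for histories produced by communication among the agents.

By Lemma 2.1(a), a large $\ell_0$ brings every allowed initial state as close to $(0,0)$ as we wish before stage 1. Finally, (8) is a first-order approximation of (5) with piecewise constant masses, and its global error is at most $Ch$. Choosing $\ell_0$ large and $h$ small adds at most $2\varepsilon$. ∎

## 4 Optimality of the threshold

Let $\zeta_1,\dots,\zeta_N$ be independent standard Gaussian vectors in $\mathbb R^d$, independent of $(A,b)$. They represent the initial data and the noise of the whole swarm.

**Definition 4.1.** A vector is *reachable at depth $q$* if it is the last term of a sequence $w_0,\dots,w_{2q}$ of the following kind. We have $w_0=b$, the vectors $w_1,\dots,w_q$ are among the $\zeta_i$, and

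$$w_k=\sum_{j<k}(c_{kj}I+c'_{kj}A)w_j+\psi_k(w_0,\dots,w_{k-1}),\qquad q<k\le2q .$$

Here $|c_{kj}|,|c'_{kj}|\le q$, and each $\psi_k$ is a $q$-Lipschitz scalar function bounded by $q$, applied coordinatewise. All these choices may depend on the entire instance and on the entire swarm.

Consider an explicit swarm method run for boundedly many steps, where each update combines boundedly many agents with bounded coefficients. Tracing an output back through its ancestors gives such a sequence. This covers gradient and momentum steps, Hessian damping by gradient differences, bounded multiples of $(1,\dots,1)$, and the removal or pairwise merging of agents. It also covers the discrete Algorithm 3.1 from Gaussian or uniform initial data. Mass transfer enters only through the coefficients.

Averages over unboundedly many agents and exact global proximal steps are not covered.

**Theorem 4.1.** *Assume (A). For all $q$ and $\varepsilon>0$ there is $\delta>0$ such that, if $N\le e^{\delta d}$, then with high probability every vector $x$ reachable at depth $q$ satisfies*

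$$F(x)/d\ge\mathcal T-\varepsilon .$$

We first treat a single map, which may depend on $A$ in an arbitrary way.

**Proposition 4.2.** *Fix $k,L,\varepsilon$. With high probability, $A$ is such that every odd $L$-Lipschitz map $\Psi:\mathbb R^d\times\mathbb R^{kd}\to\mathbb R^d$ satisfies*

$$\mathbb E_{b,\zeta}\,F(\Psi(b,\zeta))/d\ge\mathcal T-\varepsilon,$$

*where $\zeta$ is an independent standard Gaussian vector.*

*Proof.* Assume that $A$ has property (b) of Lemma 3.1, with $L^2$ and $\varepsilon/2$ in place of $L$ and $\varepsilon$. Realize $(b,\zeta)$ as the value at time 1 of a Brownian motion $(\mathbf W,\mathbf B)$, and let $\mathbf X_t=\mathbb E[\Psi(b,\zeta)\mid\mathcal F_t]$. Oddness gives $\mathbf X_0=0$, and

$$d\mathbf X_t=S_t\,d\mathbf W_t+S_t'\,d\mathbf B_t,\qquad (S_t,S_t')=\mathbb E[\nabla\Psi\mid\mathcal F_t].$$

Put $Q_t=S_tS_t^T+S_t'S_t'^T\preceq L^2I$. Let $V_{t,j}=(S_t)_{jj}$ and $U_{t,j}=((Q_t)_{jj}-V_{t,j}^2)^{1/2}$. Itô's isometry, Lemma 3.1(b) and the convexity of $\Gamma$ in $(\theta^2,s)$ give

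$$\frac12\mathbb E\langle\mathbf X_1,A\mathbf X_1\rangle=\frac12\int_0^1\mathbb E\,\tau(AQ_t)\,dt
\ge\int_0^1\Gamma\Big(\big(\mathbb E\,\overline{U_t}^{\,2}\big)^{1/2},\ \mathbb E\,\tau(Q_t)\Big)dt-\frac\varepsilon2. \tag{21}$$

We next show that $\overline{U_t}$ concentrates. The derivative of $(S_t,S'_t)$ with respect to $(\mathbf W_t,\mathbf B_t)$, in a Euclidean unit direction $e$, is

$$(1-t)^{-1/2}\,\mathbb E_\xi\big[\partial_e\Psi(\,\cdot+\sqrt{1-t}\,\xi)\,\xi^T\big],$$

with $\xi$ standard Gaussian. By Bessel's inequality, its Hilbert–Schmidt norm is at most $L(1-t)^{-1/2}$. The number $U_{t,j}$ is the Euclidean norm of row $j$ of $(S_t,S_t')$ with one entry deleted. The Gaussian Poincaré inequality therefore gives

$$\operatorname{Var}\overline{U_t}\le\frac{L^2}{d(1-t)} .$$

Since $\Gamma$ is uniformly continuous on compact sets, we may replace its first argument in (21) by $\mathbb E\overline{U_t}$. The error is $o(1)$, uniformly in $\Psi$.

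Choose an independent uniform coordinate $I$, known at time 0. The martingale $\mathbf X_{t,I}-\int_0^tV_{s,I}\,d\mathbf W_{s,I}$ is orthogonal to $\mathbf W_{\cdot,I}$, and its quadratic variation is $\int_0^tU_{s,I}^2\,ds$. After enlarging the space, it equals $\int_0^tU_{s,I}\,dB_s$, where $(B,\mathbf W_{\cdot,I})$ is a planar Brownian motion.

Thus $(U_{\cdot,I},V_{\cdot,I})$ is a control. Its two moments are $\mathbb E\overline{U_t}$ and $\mathbb E\tau(Q_t)$, and its terminal cost is $\mathbb E\overline{f(\mathbf X_1,b)}$. Its total cost is at least $\mathcal T$. Together with (21), this proves the claim. ∎

*Proof of Theorem 4.1.* If $\delta$ is small, then with high probability $\|b\|\le2$ and $\|\zeta_i\|\le2$ for all $i$. Every sequence in Definition 4.1 then satisfies $\|w_k\|\le C$.

*Reduction to finitely many rules.* Fix a small $\eta>0$. By the Arzelà–Ascoli theorem, a finite family approximates all allowed coefficients within $\eta$, and all allowed $\psi_k$ within $\eta$ on $[-1/\eta,1/\eta]^k$. The fraction of coordinates outside this box is at most $C\eta^2$, and the $\psi_k$ are bounded. By induction, passing to the finite family changes the output by at most $C\eta$. It therefore suffices to consider $C_\eta N^q$ fixed choices of rules and seed indices.

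*Reduction to odd maps.* Let $\zeta_0$ be a further independent Gaussian vector, and let $\Xi=\operatorname{diag}(\operatorname{sign}\zeta_0)$. The data $(\Xi A\Xi,\Xi b,(\Xi\zeta_i)_i)$ have the original law and are independent of $\zeta_0$. By the symmetry of $f$, the objective built from them takes the value $F(x)$ at $\Xi x$.

The vectors $\Xi w_k$ obey the same recursion for the new data, with $\psi_k$ replaced by

$$\psi_k^{\rm odd}+(\operatorname{sign}\zeta_0)\,\psi_k^{\rm even}.$$

Replace $\operatorname{sign}\zeta_0$ in this expression by $\tanh(\zeta_0/\eta)$. Since $\psi_k^{\rm even}$ is bounded, all outputs change by at most $C\|\operatorname{sign}\zeta_0-\tanh(\zeta_0/\eta)\|$. With high probability this is at most $C\sqrt\eta$.

For fixed $\Xi A\Xi$, each modified output is an odd Lipschitz function of $\Xi b$, $\zeta_0$ and at most $q$ transformed seeds. Its Lipschitz constant depends on $q$ and $\eta$, but not on $d$.

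*Union bound.* Choose $\eta$ so that the two approximations change $F/d$ by at most $\varepsilon/3$. By Proposition 4.2 and Lemma 3.2, there is $\delta_1>0$ with the following property. For $\Xi A\Xi$ in an event of high probability, each modified output has normalized value below $\mathcal T-2\varepsilon/3$ with conditional probability at most $e^{-\delta_1d}$. A union bound over the $C_\eta N^q$ choices completes the proof when $\delta\le\delta_1/(2q)$. ∎

## 5 Examples

### 5.1 Isotropic bowls

If $A=aI$, then $H(z)=a-z$ and $\Gamma(\theta,s)=as/2$. The cost becomes $\mathbb E[f(X_1,W_1)+aX_1^2/2]$. By symmetry, the pointwise minimizer can be chosen as a bounded function of $W_1$ that is odd almost everywhere. Martingale representation realizes it by a control. Hence

$$\mathcal T=\mathbb E\min_y\big(f(y,W_1)+\tfrac a2y^2\big)=\lim_{d\to\infty}\frac1d\min F ,$$

where the limit is in probability.

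### 5.2 Semicircular spectrum

Let $\mu$ be the semicircle law with center $a>2$ and variance 1. Then $z+H=a-1/H$, with $H$ ranging over $(1,\infty)$. For $\theta^2\le s$, this gives

$$\Gamma(\theta,s)=\tfrac a2s-\theta\sqrt s .$$

When $V=0$ and $s=1$, the nonconstant part is the negative of the control functional of [11] for the Sherrington–Kirkpatrick model.

### 5.3 A gap above the global minimum

Let $\Pi$ be a uniformly random orthogonal projection of rank $\lfloor\beta d\rfloor$. Put $L=\beta^{-5}$ and

$$A=I+L\Pi,\qquad f(y,w)=L\sin^2(\pi y)-\sin^2(\pi y/2).$$

**Proposition 5.1.** *For all sufficiently small $\beta>0$, we have $\min F/d\le-1/9$ for all large $d$, whereas $\mathcal T\ge-1/100$.*

*Proof.* Greedy selection and Hoeffding's inequality give at least $e^{d/8}$ points of $\{0,1\}^d$ at mutual Hamming distance at least $d/4$. Their images under $\Pi$ lie in a $\|\cdot\|$-unit ball of dimension at most $\beta d$. With $r=4e^{-1/(8\beta)}$, this ball is covered by at most $(3/r)^{\beta d}<e^{d/8}$ balls of radius $r$.

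So two of the points have a difference $x\in\{0,\pm1\}^d$ with $\|x\|^2\ge1/4$ and $\|\Pi x\|\le2r$. For small $\beta$,

$$F(x)/d=-\tfrac12\|x\|^2+\tfrac L2\|\Pi x\|^2\le-\tfrac18+32Le^{-1/(4\beta)}\le-\tfrac19 .$$

Now suppose that a control has cost below $-1/100$. Write $\theta_t=\mathbb EU_t$ and $s_t=\mathbb E[U_t^2+V_t^2]$, and let $[y]$ be a nearest integer to $y$. Since $\Gamma\ge0$, we obtain

$$\mathbb EX_1^2\ge\frac1{25\pi^2},\qquad \mathbb E(X_1-[X_1])^2\le\frac1L,\qquad \int_0^1\Gamma(\theta_t,s_t)\,dt\le1 .$$

Choose $t_0$ with $\int_{t_0}^1s_t\,dt=\beta^3$. The integer $Y=[X_1]-[X_{t_0}]$ satisfies $|Y|\le2|[X_1]-X_{t_0}|$. Hence $\mathbb E|Y|^{4/3}\le\mathbb EY^2\le C\beta^3$.

Conditional expectation contracts $L^{4/3}$, so

$$\|X_1-X_{t_0}\|_{L^{4/3}}\le2\,\|X_1-[X_{t_0}]\|_{L^{4/3}}\le C\beta^{9/4}.$$

The inequalities of Minkowski and Burkholder now give

$$\int_{t_0}^1\theta_t^2\,dt\le\Big(\mathbb E\Big(\int_{t_0}^1U_t^2\,dt\Big)^{1/2}\Big)^2\le C\beta^{9/2}.$$

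Taking $z=1-L$ in (3) gives $H=L/(1-\beta/2)$, and therefore $2\Gamma(\theta,s)\ge L(\beta s/2-2\theta^2)$. Integrating over $[t_0,1]$, we find

$$2\ge\frac1{2\beta}-\frac C{\sqrt\beta}.$$

This is false for small $\beta$. ∎

By Theorem 4.1, a swarm of bounded depth and subexponential size misses the global minimum of this example by an amount proportional to $d$, whatever its mass-transfer rule.

## 6 Conclusion

For the objectives (2) under Assumption (A), formula (4) gives the best value of $F/d$ attainable by swarms of bounded depth and subexponential size. Onsager inertial dynamics attains it on the potentials (10), uniformly over mass histories in a fixed positive interval. In this regime, the design of the potential energy is enough to obtain optimal performance, and communication cannot improve the leading order.

Three questions remain open. The first is whether the lower bound persists for polynomially many iterations. The second is to characterize the pairs $(f,\mu)$ for which $\mathcal T$ is the limiting global minimum. The third is whether communication can replace prior knowledge, so that a swarm with access only to $F$ and $\nabla F$ learns the potentials (10) as it runs.

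## Appendix A. Proof of Lemma 2.1

For $\lambda>0$, the function $\frac12p^2+\frac1{2\lambda}g^2+\delta pg$ has derivative

$$-Rp^2-\gamma g^2+\delta\big(\lambda cp^2-cg^2-(R+\lambda\gamma)pg\big).$$

Let $\lambda$ range over a compact subset of $(0,\infty)$, and recall that $c$ is bounded above and below. For small $\delta>0$, the function is uniformly positive definite and its derivative is uniformly negative definite. This proves (a).

Taking $\delta=0$ in the same computation gives

$$\kappa_\ell(\lambda)=\frac1{2\lambda}-\frac{p(\ell)^2}2-\frac{g(\ell)^2}{2\lambda}.$$

So $\kappa_\ell(\lambda)\to1/(2\lambda)$ uniformly on such compact sets.

For $\lambda\le0$, the region $\{p\le0,\ g\ge1\}$ is forward invariant. In it,

$$-p(t)\ge m_+^{-1/2}\,\frac{1-e^{-Rt}}R .$$

Hence there is $\ell_1$ with $\kappa_{\ell_1}(\lambda)\ge1/\eta$ for all $\lambda\le0$. By Gronwall's inequality, there is $\lambda_1>0$ such that $\kappa_{\ell_1}\ge1/(2\eta)$ on $[0,\lambda_1]$, for every mass history. Since $\kappa_\ell$ increases with $\ell$, uniform convergence on $[\lambda_1,L]$ completes the proof of (b). ∎

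## Appendix B. Proof of Lemma 3.1

### B.1 Uniform approximation by free variables

Let $\varphi$ be the trace on the free product of two commutative algebras. The first is generated by a variable $\mathsf a$ with law $\mu$. The second, $\mathcal A$, consists of bounded random variables.

Given vectors $\Sigma,D$, we also regard them as elements of $\mathcal A$ with their joint empirical law. We claim that, for every Lipschitz function $h$ and every $L$,

$$\sup_{\Sigma,D\in[-L,L]^d}\big|\tau(\Sigma\,h(A+D))-\varphi(\Sigma\,h(\mathsf a+D))\big|\longrightarrow0\quad\text{in probability}. \tag{22}$$

We use two known facts. A bounded deterministic matrix conjugated by a Haar orthogonal matrix is asymptotically free from bounded deterministic matrices with a limiting joint law [20]. Also, a function on $SO(d)$ that is $L_1$-Lipschitz in the Hilbert–Schmidt norm deviates from its mean by more than $t$ with probability at most $2e^{-cdt^2/L_1^2}$, for a universal $c>0$ [21, §4.4]. Taking $O$ in $SO(d)$ does not change the law of $A$.

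By polynomial approximation, the free expression in (22) is weakly continuous in the law of $(\Sigma,D)$. The first fact and the compactness of these laws give (22) with the matrix trace replaced by its expectation.

The matrix trace is $C/\sqrt d$-Lipschitz in $O$. By the second fact, its deviation probability is at most $2e^{-c'd^2t^2}$. It is also $C$-Lipschitz in $(\Sigma,D)$ for the norm $\|\cdot\|$. A union bound over a net with $e^{O(d)}$ elements proves (22).

### B.2 Subordination on the real axis

Write $\mathcal S_Y(w)=\varphi((Y-w)^{-1})$. For real $D\in\mathcal A$, the subordination theorem [22] provides analytic functions $\omega_1,\omega_2$ on the upper half-plane. They satisfy $\operatorname{Im}\omega_j(w)\ge\operatorname{Im}w$ and

$$\begin{gathered}
\mathcal S_{\mathsf a+D}=\mathcal S_{\mathsf a}\circ\omega_1=\mathcal S_D\circ\omega_2,\qquad 
\omega_1(w)+\omega_2(w)=w-\frac1{\mathcal S_{\mathsf a+D}(w)},\\
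\varphi\big(\Sigma(\mathsf a+D-w)^{-1}\big)=\varphi\big(\Sigma(D-\omega_2(w))^{-1}\big)\qquad(\Sigma\in\mathcal A).
\end{gathered} \tag{23}$$

Let $w_0=\min\operatorname{spec}(\mathsf a+D)$. The formula for $\omega_1+\omega_2$ shows that both imaginary parts tend to zero on $(-\infty,w_0)$. By reflection, each $\omega_j$ extends analytically across this interval, with real values and $\omega_j'\ge1$. It therefore maps the interval increasingly onto a half-line that is unbounded below.

By the first identity, $\mathcal S_{\mathsf a}$ and $\mathcal S_D$ extend analytically, with real values, across the corresponding half-lines. Stieltjes inversion shows that these half-lines miss the spectra. Thus (23) holds for real $w<w_0$, with $\omega_1(w)<a_-$ and $\omega_2(w)<\min\operatorname{spec}D$.

### B.3 Proof of (a)

Let $\nu$ be a law of $(u,v,D,J)$ on $[0,L]\times[-L,L]^3$. Let $\mathcal J_\eta(\nu)$ be the left side of (a) minus the $\Gamma$ term, both computed in the free model. It is continuous in $\nu$ and decreases as $\eta\downarrow0$.

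We show that its limit is nonpositive for each $\nu$. The open sets $\{\mathcal J_\eta<\varepsilon/2\}$ then increase to cover the compact set of laws, so one of them contains every law. Together with (22), this proves (a).

If $\mathsf a+D$ has spectral mass in $(-\infty,0)$, the term containing $\sigma^2$ forces $\mathcal J_\eta\to-\infty$.

Otherwise $\mathsf a+D\succeq0$. Apply (23) at $w=-\eta$, and put $z=\omega_1(w)$ and $P=D-\omega_2(w)>0$. Then

$$\varphi(P^{-1})=\frac1{H(z)},\qquad D=P-\big(z+H(z)+\eta\big).$$

Let $s=\varphi(u^2+v^2)$. After dropping the nonpositive $\sigma^2$ term, the left side of (a) is at most

$$\tfrac12\big(z+H(z)+\eta\big)s-\tfrac12\varphi(u^2P)-\tfrac12\varphi\Big(\big(v\sqrt P+J/\sqrt P\big)^2\Big).$$

By the Cauchy–Schwarz inequality, $\varphi(u^2P)\ge H(z)\varphi(u)^2$. Hence $\mathcal J_\eta(\nu)\le\eta s/2$.

### B.4 Proof of (b)

Fix $z<a_-$ and write $H=H(z)$. Let $P\in\mathcal A$ be positive and invertible, with $\varphi(P^{-1})=1/H$. We first prove that

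$$\mathsf a+P\succeq z+H,\qquad 
\varphi\big(J^2(\mathsf a+P-z-H+\delta)^{-1}\big)\le\varphi(J^2/P) \tag{24}$$

for all real $J\in\mathcal A$ and $\delta>0$.

The first inequality uses the free-product argument familiar from norm computations such as [23]. A positive invertible operator $Y$ and a unit vector $e$ satisfy $Y\succeq ee^*/(e^*Y^{-1}e)$. Apply this in each of the two factors, with $e$ the constant function 1.

On the free-product Hilbert space, we get $\mathsf a-z\succeq H\Pi_1$ and $P\succeq H\Pi_2$. Here $\Pi_j$ projects onto the span of the vacuum and the reduced words that do not begin in factor $j$. Since $\Pi_1+\Pi_2\succeq I$, the first inequality follows.

For the second, use (23) with $D=P$. Suppose that $\omega_2(w)=0$ for some $w<z+H$. Then $\mathcal S_{\mathsf a}(\omega_1(w))=1/H$, so $\omega_1(w)=z$. The formula for $\omega_1+\omega_2$ gives $w=z+H$, a contradiction. Since $\omega_2(w)\to-\infty$ as $w\to-\infty$, we conclude that $\omega_2(z+H-\delta)<0$. The last identity of (23) proves (24).

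Now let $S,Q,U$ be as in (b), and put

$$V_j=S_{jj},\qquad P=\frac{H(\overline U+\delta)}{U+\delta},\qquad J=PV,\qquad M=A+P-z-H .$$

For fixed $z$ and $\delta$, these vectors are uniformly bounded, and $\overline{1/P}=1/H$. Set $\widetilde M=M^++\delta$. By (22) and (24), uniformly in $S$ and $Q$,

$$\tau(M^-)=o(1),\qquad \tau(J^2\widetilde M^{-1})\le\overline{PV^2}+o(1)$$

in probability. Expanding the squared Hilbert–Schmidt norm of $\widetilde M^{1/2}S-\widetilde M^{-1/2}J$ gives

$$\tau(\widetilde MQ)\ge\tau(S^T\widetilde MS)\ge2\tau(JS)-\tau(J^2\widetilde M^{-1})\ge\overline{PV^2}-o(1).$$

We also have $\tau(MQ)\ge\tau(\widetilde MQ)-L\delta-o(1)$ and $\tau(PQ)=\overline{P(U^2+V^2)}$. Therefore

$$\begin{aligned}
\tau(AQ)&\ge(z+H)\tau(Q)-\overline{PU^2}-L\delta-o(1)\\
&\ge(z+H)\tau(Q)-H\,\overline U(\overline U+\delta)-L\delta-o(1).
\end{aligned}$$

By continuity of $\Gamma$ and compactness, finitely many values of $z$ approximate the supremum in (3) uniformly over the possible pairs $(\overline U,\tau(Q))$. Apply the last bound to each of these values and choose $\delta$ small. This proves (b). ∎

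## Appendix C. Proof of Lemma 3.3

The cost is continuous under $L^2(dt\,d\mathbb P)$ convergence of controls. Indeed, $f$ is Lipschitz, and $\Gamma$ is continuous with $0\le\Gamma\le a_1s/2$ on $\{\theta^2\le s\}$. We may therefore begin with a nearly optimal control that is bounded and vanishes on an initial interval $[0,t_0]$.

Let $B',W'$ be further independent scalar Brownian motions. For small $\delta>0$, put

$$\widetilde Z=\big(X+\delta B',\ \sqrt{1-\delta^2}\,W+\delta W'\big).$$

Define $v$ and $u\ge0$ by

$$v(t,\widetilde Z_t)=\sqrt{1-\delta^2}\;\mathbb E[V_t\mid\widetilde Z_t],\qquad 
(u^2+v^2)(t,\widetilde Z_t)=\delta^2+\mathbb E[U_t^2+V_t^2\mid\widetilde Z_t].$$

Conditional Jensen gives

$$u(t,\widetilde Z_t)^2\ge\delta^2+\big(\mathbb E[U_t\mid\widetilde Z_t]\big)^2 .$$

The functions $u,v$ are bounded, and they are constant for $t\le t_0$. For $t>t_0$, the conditional expectations are ratios of Gaussian convolutions of variance at least $\delta^2t_0$. So $u,v$ are smooth in space, with derivatives bounded locally in space and uniformly in time.

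We use the mimicking theorem [24, Corollary 3.7] in its driftless form. It says that a square-integrable Itô martingale has the same fixed-time marginals as a weak solution of a Markovian equation, whose covariance matrix is the conditional expectation of the original one given the current state. For $\widetilde Z$, this matrix is

$$\begin{pmatrix}u^2+v^2&v\\ v&1\end{pmatrix}.$$

The equation in Lemma 3.3 has this covariance and has bounded, locally Lipschitz coefficients. Its unique solution $Z$ therefore has the marginals of $\widetilde Z$. It follows that

$$\mathbb Eu(t,Z_t)\ge\mathbb EU_t,\qquad \mathbb E(u^2+v^2)(t,Z_t)=\mathbb E[U_t^2+V_t^2]+\delta^2 ,$$

while the terminal cost changes by $O(\delta)$. Since $\Gamma$ is nonincreasing in $\theta$ and Lipschitz in $s$, the total cost increases by at most $O(\delta)$.

Multiply $u,v$ by a smooth spatial cutoff with values in $[0,1]$, equal to 1 on a large ball. The new and old solutions agree until they leave the ball. The exit probability tends to zero as the radius grows, so the costs converge.

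Finally, extend the coefficients by zero outside $[0,1]$ and mollify them in time. This preserves $u\ge0$ and the spatial derivative bounds, and the mollified coefficients converge in $L^2([0,1];C_b(\mathbb R^2))$. By Gronwall's inequality, the solutions and controls converge in $L^2$, and hence so do the costs. The resulting coefficients have the required smoothness. ∎
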